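# SHARP STEP SIZE CONDITIONS FOR THE KIMURA–NAKAJO FORWARD-BACKWARD SPLITTING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura and Nakajo proved strong convergence of a forward-backward method with anchoring weights $\gamma_n$ in 2-uniformly convex and uniformly smooth spaces, for step sizes with $0<\inf\lambda_n\le\sup\lambda_n<2c\alpha$. We show that, when $c$ is the best constant of the space, their theorem fails for every constant step above $2c\alpha$. We then find finer thresholds in $L^p$ spaces of dimension at least three. For $1<p<2$, the upper bound can be relaxed to $\lambda_n\le 2c\alpha+o(\sqrt{\gamma_n})$, which is impossible in Hilbert spaces, and we characterize the nonincreasing step sizes with positive limit for which the theorem holds. For $2<p<4$, the theorem holds with suitable vanishing step sizes. For $4\le p<\infty$, it fails for every nonincreasing sequence of step sizes.

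**Keywords.** Forward-backward splitting method; Inverse-strongly-monotone operator; Step size; Uniform convexity; Variational inequality.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 46B20.

## 1. Introduction

Let $E\neq\{0\}$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Fix $\alpha>0$. Let $A\subset E\times E^*$ be maximal monotone, and let $B:C\to E^*$ be $\alpha$-inverse-strongly-monotone, that is,
$$\langle x-y,Bx-By\rangle\ge\alpha\|Bx-By\|^2\qquad(x,y\in C).$$
We assume that $F=\{z\in C:0\in Az+Bz\}$ is nonempty.

In Hilbert spaces, the forward-backward method for finding a point of $F$ goes back to Lions and Mercier [13] and Passty [15]. Gabay [8] obtained weak convergence for constant steps in $(0,2\alpha)$. Nakajo, Shimoji and Takahashi [14] placed an anchor outside the resolvent and obtained strong convergence for steps up to and including $2\alpha$, under bounded variation conditions. In 2-uniformly convex and uniformly smooth spaces, Iiduka and Takahashi [9] proved a weak convergence theorem for variational inequalities under additional assumptions. In the same spaces, Kimura and Nakajo [11] introduced the scheme
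$$y_n=J^A_{\lambda_n}J^{-1}\bigl(\gamma_nJu+(1-\gamma_n)Jx_n-\lambda_nBx_n\bigr),\qquad x_{n+1}=\Pi_Cy_n. \tag{1.1}$$
Here $u\in E$, $x_1\in C$, $J^A_\lambda$ is the resolvent, $\Pi_C$ is the generalized projection, and
$$\gamma_n\in(0,1],\qquad \gamma_n\to0,\qquad \sum_n\gamma_n=\infty. \tag{1.2}$$
They showed that $x_n\to\Pi_Fu$ if $0<\inf\lambda_n\le\sup\lambda_n<2c\alpha$, where $c$ is the constant in Xu's inequality [18].

Related splitting methods in Banach spaces were studied later in [5, 16, 17], and iterative regularization with vanishing steps is treated in [1]. These works give sufficient conditions for convergence. We know of none that decides whether (1.1) converges at the bound $2c\alpha$, or in which $L^p$ spaces it can be made to converge.

In this paper, we answer both questions in $L^p$, the second for nonincreasing step sizes. Call $\{\lambda_n\}$ *admissible* if $x_n\to\Pi_Fu$ for all $C,A,B,u,x_1$ as above. Let $c_E$ be the best value of $c$, with $c_E=0$ if $E$ is not 2-uniformly convex. We prove that no constant step above $2\alpha c_E$ is admissible in any $E$. We also prove a convergence theorem which, under a further convexity condition, allows the steps to approach $2\alpha c_E$ from above.

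For example, let $E$ be an $L^p$ space of dimension at least three, and take
$$\gamma_n=n^{-a},\qquad\lambda_n=2\alpha c_E+\ell n^{-b}\qquad(0<a\le1,\ b\ge0,\ \ell>0). \tag{1.3}$$
Our results give the following classification.

| Space | $c_E$ | The steps (1.3) are admissible |
|---|---|---|
| $1<p<2$ | $p-1$ | if and only if $b>a/2$ |
| $p=2$ | $1$ | never |
| $2<p<4$ | $0$ | if and only if $(1-2/p)a<b<a/2$ |
| $4\le p<\infty$ | $0$ | never |

The positive result for $p<2$ rests on a fourth-order remainder in Xu's inequality, which we derive from the inequality of Ball, Carlen and Lieb [3]. In our main counterexamples, a step that is too long sustains a small oscillation, and this oscillation pushes the iterates along $F$ against the pull of the anchor. A similar drift is known for Euclidean gradient descent at the edge of stability [2, 7]. The restriction $b<a/2$ for $p>2$ comes from a skew operator followed by a projection, whose Euclidean counterpart appears in [19, Example 5.2].

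## 2. Preliminaries

Throughout, $E$ and $\alpha$ are as above, $\{\gamma_n\}$ is a fixed sequence satisfying (1.2), and all step sizes are positive. A *problem* is a choice of $C,A,B,u,x_1$ with $F\ne\emptyset$. Put
$$\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2.$$
Then $\phi(y,x)\ge(\|y\|-\|x\|)^2$ and
$$2\langle y-z,Jx-Jy\rangle=\phi(z,x)-\phi(z,y)-\phi(y,x). \tag{2.1}$$
The point $\Pi_Cx$ minimizes $\phi(\cdot,x)$ over $C$, and $\phi(z,\Pi_Cx)\le\phi(z,x)$ for $z\in C$; see [10]. The point $J_\lambda^Ax$ is the unique $y$ with $Jx\in Jy+\lambda Ay$.

The set $F$ is closed and convex, so $\Pi_Fu$ is defined. Indeed, the monotonicity of $A$ and the inequality for $B$ show that $B$ takes a single value $\xi$ on $F$. Thus $F$ is the intersection of the closed convex sets $A^{-1}(-\xi)$ and
$$B^{-1}\xi=\{v\in C:\langle x-v,Bx-\xi\rangle\ge\alpha\|Bx-\xi\|^2\text{ for all }x\in C\}.$$

Define
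$$c_E=\inf_{x\ne y}\frac{\phi(y,x)}{\|x-y\|^2}\in[0,1]. \tag{2.2}$$
By Xu [18], $c_E>0$ exactly when $E$ is 2-uniformly convex. In that case $\langle x-y,Jx-Jy\rangle\ge c_E\|x-y\|^2$, so $J^{-1}$ is $1/c_E$-Lipschitz.

**Theorem 2.1** ([11, Theorem 3.1]). *If $E$ is 2-uniformly convex and uniformly smooth and $0<\inf\lambda_n\le\sup\lambda_n<2\alpha c_E$, then $\{\lambda_n\}$ is admissible.*

To measure what happens beyond $c_E$, we set, for $\delta\ge0$,
$$\omega_E(\delta)=\sup\{(c_E+\delta)\|x-y\|^2-\phi(y,x):\|x\|,\|y\|\le1\}.$$
This function is convex and nondecreasing, and $\omega_E(0)=0$. By homogeneity,
$$(c_E+\delta)\|x-y\|^2-\phi(y,x)\le\omega_E(\delta)\max\{\|x\|,\|y\|\}^2\qquad(x,y\in E). \tag{2.3}$$
We say that $E$ has *property* (S) if $\omega_E(\delta)=o(\delta)$ as $\delta\downarrow0$. Hilbert spaces do not have it, since there $\omega_E(\delta)=4\delta$.

**Lemma 2.1.** *The space $E$ has property* (S) *if it is uniformly convex and $c_E=0$, or if it is finite-dimensional and the infimum (2.2) is not attained.*

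*Proof.* For $0<\varepsilon\le2$, let $\eta$ be the infimum of $\phi(y,x)-c_E\|x-y\|^2$ over pairs in the unit ball with $\|x-y\|\ge\varepsilon$. In a uniformly convex space, $\phi(y_n,x_n)\to0$ implies $\|x_n-y_n\|\to0$ for bounded sequences [10]. Hence $\eta>0$ in the first case. In the second case, $\eta>0$ by compactness. The claim follows from $\omega_E(\delta)\le\max\{\varepsilon^2\delta,4\delta-\eta\}$. □

For a nonnegative sequence $w=\{w_n\}$, define
$$S_1(w)=0,\qquad S_{n+1}(w)=(1-\gamma_n)S_n(w)+w_n=\sum_{k=1}^nw_k\prod_{j=k+1}^n(1-\gamma_j).$$
We call $w$ *negligible* if $S_n(w)\to0$. This implies $w_n\to0$. Note that $S_n(\gamma)\le1$ and $S_n(\gamma)\to1$. If $0\le a_{n+1}\le(1-\gamma_n)a_n+w_n$ for all large $n$, then induction and (1.2) give
$$\limsup_n a_n\le\limsup_nS_n(w). \tag{2.4}$$
Consequently, $w$ is negligible whenever $w_n=o(v_n)$ for some $v\ge0$ with $\{S_n(v)\}$ bounded. In particular, this holds if $w_n=o(\gamma_n)$.

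By an *$L^p$ space* we mean a real space $L^p(\mu)$ of dimension at least three, where $1<p<\infty$. We write $q=p/(p-1)$.

**Theorem 2.2** ([3, 6]). *Let $x,y$ belong to an $L^p$ space. If $p\le2$, then*
$$\tfrac12\bigl(\|x+y\|^2+\|x-y\|^2\bigr)\ge\|x\|^2+(p-1)\|y\|^2. \tag{2.5}$$
*If $p\ge2$, then*
$$\Bigl\|\frac{x+y}2\Bigr\|^p+\Bigl\|\frac{x-y}2\Bigr\|^p\le\Bigl(\frac{\|x\|^q+\|y\|^q}2\Bigr)^{p/q}. \tag{2.6}$$

Applying (2.5) to $(x,x)$ and $(y,-y)$ in $L^p\oplus_pL^p$ gives its known stronger form
$$\Bigl(\frac{\|x+y\|^p+\|x-y\|^p}2\Bigr)^{2/p}\ge\|x\|^2+(p-1)\|y\|^2\qquad(p\le2). \tag{2.7}$$

Let $X_p$ be $\mathbb R^2$ with the norm
$$N_p(s,t)=\Bigl(\frac{|s+t|^p+|s-t|^p}2\Bigr)^{1/p}.$$
It is isometric to $\ell^p_2$, and its dual is $X_q$ under the usual pairing. We have $N_p(s,t)\ge\max\{|s|,|t|\}$, with equality on the axes, and $J(s,0)=(s,0)$. The function $N_p(1,t)^2=1+(p-1)t^2+O(t^4)$ is even and analytic on $(-1,1)$. Since $J^{-1}=\nabla\frac12N_q^2$ and $q-1=1/(p-1)$, there is $L=L(p)$ such that $(s,t)=J^{-1}(\sigma,\tau)$ satisfies
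$$|(p-1)t-\tau|\le L|\tau|^3/\sigma^2\qquad(\sigma>0,\ |\tau|\le\sigma/2). \tag{2.8}$$

**Remark 2.1.** Let $E$ be an $L^p$ space. Averaging over two or three disjoint sets gives a norm-one projection $P$ onto an isometric copy $E_0$ of $X_p$ or $\ell_3^p$. The adjoint $P^*:E_0^*\to E^*$ is an isometry, and $Jx=P^*J_{E_0}x$ for $x\in E_0$. If $B_0:E_0\to E_0^*$ is $\alpha$-inverse-strongly-monotone, then so is $P^*B_0P$. For $A=0$, $C=E$ and $u,x_1\in E_0$, scheme (1.1) with this operator coincides with the scheme in $E_0$. If $B_0u=0$, then $\Pi_Fu=u$. Counterexamples of this form may therefore be constructed in $E_0$. Rescaling $B_0$ and $\lambda_n$, we may also take $\alpha=1$.

## 3. Main results

We begin with two lemmas.

**Lemma 3.1.** *Let $E$ be an $L^p$ space.*

(i) *If $1<p<2$, then $c_E=p-1$ and, for $\|x\|,\|y\|\le1$,*
$$\phi(y,x)\ge(p-1)\|x-y\|^2+\frac{(2-p)(p-1)^2}{18}\|x-y\|^4. \tag{3.1}$$
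*Hence $\omega_E(\delta)\le K_p\delta^2$ for a constant $K_p$.*

(ii) *If $p>2$, then $c_E=0$ and $\omega_E(\delta)\le K_p\delta^{p/(p-2)}$ for a constant $K_p$.*

*In both cases $E$ has property* (S).

*Proof.* (i) Put $c=p-1$, $h=y-x\ne0$ and $g(t)=\|x+th\|^2$. By (2.5), the $C^1$ function $k(t)=g(t)-c\|h\|^2t^2$ is convex. Thus $k'$ is differentiable almost everywhere, and
$$\phi(y,x)-c\|h\|^2=k(1)-k(0)-k'(0)\ge\int_0^1(1-t)k''(t)\,dt.$$
Take $t$ such that $g(t)>0$ and $g''(t)$ exists. Apply (2.7) to $x+th$ and $sh$, raise both sides to the power $p/2$, and compare the terms of order $s^2$. This gives $(g^{p/2})''\ge pc\|h\|^2g^{p/2-1}$ at $t$, which is equivalent to
$$k''(t)\ge\frac{2-p}2\,\frac{g'(t)^2}{g(t)}.$$
Let $t_0$ minimize $g$ on $\mathbb R$. The convexity of $k$ gives $|g'(t)|\ge2c\|h\|^2|t-t_0|$. Since $g\le1$ on $[0,1]$, we obtain
$$\phi(y,x)-c\|h\|^2\ge2(2-p)c^2\|h\|^4\int_0^1(1-t)(t-t_0)^2dt.$$
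The integral is at least $1/36$, which proves (3.1).

In $X_p$ we have $\phi((1,t),(1,0))=ct^2+O(t^4)$, so $c_E=c$. The bound on $\omega_E$ follows from $\delta d^2-\kappa d^4\le\delta^2/(4\kappa)$.

(ii) In $\ell^p_2$ we have $\phi((1,t),(1,0))=(1+|t|^p)^{2/p}-1=o(t^2)$, so $c_E=0$. For $x,y$ in the unit ball, put $m=\|x+y\|/2$ and $R^2=(\|x\|^2+\|y\|^2)/2$. Then $m\le R\le1$, and (2.6) gives
$$\Bigl\|\frac{x-y}2\Bigr\|^p\le R^p-m^p\le\frac p2(R^2-m^2).$$
Moreover, $2(R^2-m^2)=\phi(y,x)-2\phi(\frac{x+y}2,x)\le\phi(y,x)$. Hence $\phi(y,x)\ge\kappa\|x-y\|^p$ with $\kappa=2^{2-p}/p$. Therefore $\omega_E(\delta)\le\delta(\delta/\kappa)^{2/(p-2)}$. □

**Lemma 3.2.** *Let $\rho>0$, and let $\Psi_n:\mathbb R\to\mathbb R$ be continuous, with $\Psi_n(0)=0$ and $|\Psi_n(\tau)|\ge|\tau|$ for $|\tau|\le\rho$. Then some sequence satisfying $\tau_{n+1}=\Psi_n(\tau_n)$ does not converge to $0$.*

*Proof.* Write $\tau_n(a)$ for the sequence starting at $a$, and suppose that all these sequences tend to $0$. Each $|\tau_n(a)|$ is then eventually nondecreasing, hence eventually zero. Continuity gives the following fact.

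(∗) If $\tau_n(a)=0$ and $N\ge n$, then $\tau_N(a')\ne0$ for every $a'$ sufficiently near $a$ with $\tau_n(a')\ne0$.

Call a compact interval *good* if no $\tau_n$ vanishes identically on it. By (∗), a compact interval on which some $\tau_n$ takes both zero and nonzero values is good. Thus $[0,1]$ is good.

Let $I$ be good, and take any $n$ so large that $\tau_n$ has a zero in $I$. Let $U$ be a component of $\{a\in I:\tau_n(a)\ne0\}$. One endpoint of $U$ is a zero of $\tau_n$. Choose $N>n$ such that $\tau_N$ has a zero in $U$. By (∗), $\tau_N$ does not vanish identically on $U$. Hence some zero $b\in U$ of $\tau_N$ is a limit of points of $U$ where $\tau_N\ne0$.

Since $\tau_n(b)\ne0=\tau_N(b)$, we have $|\tau_j(b)|>\rho$ for some $j\ge n$. A sufficiently short interval joining $b$ to one of those points is good, and $|\tau_j|>\rho$ on it. Repeating this step with larger and larger $n$, we obtain nested compact intervals. A common point $a$ satisfies $|\tau_j(a)|>\rho$ for infinitely many $j$, a contradiction. □

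We can now prove the convergence theorem. Its starting inequality (3.2), and the identification of $Bv$ at a weak cluster point $v$, follow [11].

**Theorem 3.1.** *Let $E$ be uniformly smooth with property* (S). *Let $\{\delta_n\}\subset[0,\infty)$ be bounded, let $\{\omega_E(2\delta_n)\}$ be negligible, and let $\lambda_n\le2\alpha(c_E+\delta_n)$ for all $n$. Consider any problem, and suppose that one of the following holds:*

(a) *$\inf\lambda_n>0$;*

(b) *$c_E=0$, $E^*$ is 2-uniformly convex, and $\gamma_n/\lambda_n^2\to0$;*

(c) *$A=\partial\psi$ for a proper lower semicontinuous convex function $\psi$, and $\gamma_n/\lambda_n\to0$.*

*Then $\{x_n\}$ converges strongly to $\Pi_Fu$.*

*Proof.* In all three cases $\gamma_n/\lambda_n\to0$. Put $z=\Pi_Fu$ and
$$a_n=\lambda_n^{-1}\bigl(\gamma_nJu+(1-\gamma_n)Jx_n-Jy_n\bigr)-Bx_n\in Ay_n.$$
Write $d_n=\|x_n-y_n\|$, $b_n=\|Bx_n-Bz\|$ and $g_n=\langle y_n-z,a_n+Bz\rangle\ge0$. We have $\langle y_n-z,Bx_n-Bz\rangle\ge\alpha b_n^2-d_nb_n$. Using (2.1) with $x=x_n$ and with $x=u$, we get
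$$\begin{aligned}\phi(z,y_n)\le{}&(1-\gamma_n)\phi(z,x_n)+\gamma_n\{\phi(z,u)-\phi(y_n,u)\}\\&-(1-\gamma_n)\phi(y_n,x_n)+2\lambda_n(d_nb_n-\alpha b_n^2-g_n).\end{aligned} \tag{3.2}$$
Let $\chi=1$ in case (b) and $\chi=0$ otherwise, and set
$$R_n=d_n^2+b_n^2+g_n+\chi\lambda_n^{-2}\phi(y_n,x_n),\qquad M_n=\max\{\|x_n\|,\|y_n\|\}.$$

We first show that, for each $K\ge0$, there is a negligible sequence $\{w_n\}$ such that for all large $n$,
$$\phi(z,y_n)\le(1-\gamma_n)\phi(z,x_n)+\gamma_n\{\phi(z,u)-\phi(y_n,u)-KR_n\}+w_nM_n^2. \tag{3.3}$$
For large $n$ we have $K\gamma_n\le\lambda_n\min\{\alpha,2\}$, and hence
$$2\lambda_nd_nb_n-(2\alpha\lambda_n-K\gamma_n)b_n^2\le\frac{\lambda_n^2d_n^2}{2\alpha\lambda_n-K\gamma_n}\le\Bigl(\frac{\lambda_n}{2\alpha}+\frac{K\gamma_n}{2\alpha^2}\Bigr)d_n^2.$$
The second line of (3.2), increased by $K\gamma_nR_n$, is therefore at most $\ell_nd_n^2-\theta_n\phi(y_n,x_n)$, where
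$$\ell_n=c_E+\delta_n+K\Bigl(1+\frac1{2\alpha^2}\Bigr)\gamma_n,\qquad\theta_n=1-\gamma_n-\chi K\frac{\gamma_n}{\lambda_n^2}.$$
Eventually $2/3\le\theta_n\le1$. Since $\chi c_E=0$, we then have $\ell_n/\theta_n\le c_E+\frac32\delta_n+K'\gamma_n$ for a constant $K'$. By (2.3) and the convexity of $\omega_E$, inequality (3.3) holds with
$$w_n=\tfrac34\omega_E(2\delta_n)+\tfrac14\omega_E(4K'\gamma_n).$$
The last term is $o(\gamma_n)$ by (S), so $\{w_n\}$ is negligible.

Next we prove boundedness. Take $K=0$, and choose $m$ so that (3.3) holds and $S_{n+1}(w)\le1/4$ for $n\ge m$. Put
$$Q_n=\max\{\phi(z,x_m),\phi(z,y_m),\dots,\phi(z,y_n)\}.$$
Since $\phi(z,x_{k+1})\le\phi(z,y_k)$, we have $M_k^2\le2\|z\|^2+2Q_n$ for $m\le k\le n$. Iterating (3.3) gives
$$Q_n\le\phi(z,x_m)+\phi(z,u)+\tfrac12(\|z\|^2+Q_n).$$
Thus $\{Q_n\}$ is bounded, and $M=\sup M_n<\infty$.

Let $\varepsilon>0$. We claim that for some $K$ and all large $n$,
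$$\phi(z,u)-\phi(y_n,u)-KR_n\le\varepsilon. \tag{3.4}$$
Otherwise there is a subsequence with $\phi(z,u)-\phi(y_{n_i},u)>\varepsilon+iR_{n_i}$. Then $R_{n_i}\to0$, and we may assume that $x_{n_i}$ and $y_{n_i}$ converge weakly to some $v\in C$. Weak lower semicontinuity gives $\phi(v,u)\le\phi(z,u)-\varepsilon$. Also $Bx_{n_i}\to Bz$ strongly. Passing to the limit in
$$\langle x_{n_i}-v,Bx_{n_i}-Bv\rangle\ge\alpha\|Bx_{n_i}-Bv\|^2$$
shows that $Bv=Bz$.

In case (a), the uniform continuity of $J$ on bounded sets gives $\|Jx_{n_i}-Jy_{n_i}\|/\lambda_{n_i}\to0$. In case (b), the same limit follows from $R_{n_i}\to0$ and the inequality $\phi(y,x)\ge c_{E^*}\|Jx-Jy\|^2$, which is (2.2) in $E^*$. In both cases $a_{n_i}\to-Bz$ strongly, so $-Bz\in Av$ by maximality.

In case (c), the subgradient inequality gives
$$\psi(y_n)+\langle y_n,Bz\rangle\le\psi(z)+\langle z,Bz\rangle+g_n.$$
Since $z$ minimizes $\psi+\langle\cdot,Bz\rangle$, so does $v$, and again $-Bz\in Av$.

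Thus $v\in F$ in every case. This contradicts $z=\Pi_Fu$ and proves (3.4).

By (3.3) and (3.4), for large $n$,
$$\phi(z,x_{n+1})\le(1-\gamma_n)\phi(z,x_n)+\varepsilon\gamma_n+M^2w_n.$$
By (2.4), $\limsup\phi(z,x_n)\le\varepsilon$. Hence $\phi(z,x_n)\to0$. Finally, (2.3) gives
$$\limsup_n\|x_n-z\|^2\le\max\{M,\|z\|\}^2\,\omega_E(\delta)/\delta$$
for every $\delta>0$, and (S) completes the proof. □

The next result is a converse to Theorem 2.1. It needs no uniform convexity or uniform smoothness.

**Theorem 3.2.** *Let $\ell>0$, and suppose that $\phi(y,x)\le\ell\|x-y\|^2$ for some distinct $x,y\in E$. If $\lambda_n\ge2\alpha\ell$ for all $n$, then there is a problem with $C=E$, $A=0$ and $B$ affine of rank one for which $\{x_n\}$ does not converge to $\Pi_Fu$, even weakly.*

*Proof.* Put $h=\|y-x\|$, $f=J(y-x)/h$ and $T=\ell h$. The function
$$g(\tau)=\langle J^{-1}(Jx+\tau f),f\rangle$$
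is the derivative of the strictly convex function $\frac12\|Jx+\tau f\|^2$. It is therefore continuous and strictly increasing. We have
$$\begin{aligned}\|Jx+Tf\|^2&\ge2\langle y,Jx+Tf\rangle-\|y\|^2\\&=\|x\|^2-\phi(y,x)+2Tg(0)+2Th\\&\ge\|x\|^2+2Tg(0)+T^2/\ell.\end{aligned}$$
Hence $k(\tau)=g(\tau)-g(0)-\tau/\ell$ satisfies $\int_0^Tk\ge0$. We claim that there are $\tau_0$ and $\rho>0$ with
$$\frac{g(\tau_0+\tau)-g(\tau_0)}\tau\ge\frac1\ell\qquad(0<|\tau|\le\rho). \tag{3.5}$$

If $k$ vanishes on $[0,T]$, take $\tau_0=T/2$. Otherwise $k(b)>0=k(0)$ for some $b\in(0,T]$. By Banach's indicatrix theorem [4], a continuous function of bounded variation on a compact interval takes almost every value only finitely often. Choose such a value $v\in(0,k(b))$ for $k$ on $[0,b]$. At one of its finitely many zeros, $k-v$ changes sign from negative to positive. That zero serves as $\tau_0$.

Let $u=J^{-1}(Jx+\tau_0f)$ and $Bw=\alpha^{-1}\langle w-u,f\rangle f$. Then $B$ is $\alpha$-inverse-strongly-monotone and $\Pi_Fu=u$. If $Jx_1=Ju+\tau_1f$, then $Jx_n=Ju+\tau_nf$, where $\tau_{n+1}=\Psi_n(\tau_n)$ and
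$$\Psi_n(\tau)=(1-\gamma_n)\tau-\frac{\lambda_n}\alpha\{g(\tau_0+\tau)-g(\tau_0)\}.$$
By (3.5), $\Psi_n(\tau)/\tau\le-1$ for $0<|\tau|\le\rho$. Lemma 3.2 provides $\tau_1$ with $\tau_n\not\to0$. Then $\langle x_n-u,f\rangle=g(\tau_0+\tau_n)-g(\tau_0)\not\to0$. □

We next determine how far the bound can be exceeded when $1<p<2$.

**Theorem 3.3.** *Let $E$ be an $L^p$ space with $1<p<2$. Let $\inf\lambda_n>0$, and put*
$$\delta_n=\max\{\lambda_n/(2\alpha)-(p-1),\,0\}.$$

(i) *If $\{\delta_n^2\}$ is negligible, in particular if $\delta_n=o(\sqrt{\gamma_n})$, then $\{\lambda_n\}$ is admissible.*

(ii) *If $\{\lambda_n\}$ is nonincreasing and $\{\delta_n^2\}$ is not negligible, then $x_n\not\to\Pi_Fu$ for some problem with $C=E$ and $A=0$. If, in addition, $\delta_n\to0$ and $\{S_n(\delta^2)\}$ is unbounded, then $\{x_n\}$ can be made unbounded.*

*Proof.* Part (i) follows from Lemma 3.1 (i) and Theorem 3.1 (a).

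For (ii), we work in $X_p$ with $\alpha=1$, as in Remark 2.1. Put $c=p-1$ and $\varepsilon_n=\delta_n/c$. The assumptions force $\delta_n>0$ for all $n$, so $\lambda_n=2c(1+\varepsilon_n)$. If $\lim\delta_n>0$, then Theorem 3.2 applies with $\ell=c+\lim\delta_n$. Assume therefore that $\varepsilon_n\downarrow0$.

We first construct $B$. On $D=\{(s,t):s\ge1/2,\ |t|\le c/6\}$, let
$$\Phi(s,t)=\frac{t^2}2-3t^4+\frac{t^4}s.$$
Its second derivative in the direction $(a,b)$ is
$$(1-36t^2)b^2+\frac{2t^2}s\Bigl\{\Bigl(\frac{ta}s-2b\Bigr)^2+2b^2\Bigr\}\ge0.$$
On $D$ this is at most
$$(1-12t^2)b^2+32|t|^3|ab|+16t^4a^2\le b^2+38t^4a^2\le b^2+ca^2.$$
Give the plane the Euclidean norm $(ca^2+b^2)^{1/2}$, and take gradients with respect to it. Then $I-2\nabla\Phi$ is nonexpansive on $D$. By Kirszbraun's theorem [12], it has a nonexpansive extension $T$ to the plane.

The operator $(I-T)/2$, regarded as a map $B$ into the dual plane, is 1-inverse-strongly-monotone for this Euclidean norm. By (2.7) for scalars, $ca^2+b^2\le N_p(a,b)^2$. The dual norms satisfy the reverse inequality, so $B$ is also 1-inverse-strongly-monotone on $X_p$. On $D$ it equals the derivative of $\Phi$:
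$$B(s,t)=\bigl(-t^4/s^2,\ t(1-kt^2)\bigr),\qquad k=12-4/s\in[4,12].$$
Take $u=(1,0)$. Then $Bu=0$.

Write $x_n=(s_n,t_n)$ and $Jx_n=(\sigma_n,\tau_n)$. Put $K=L+12/c^2$, with $L$ from (2.8), and choose $0<\rho\le c^2/6$ with $K\rho^2\le1/4$. Suppose that
$$\sigma_n\ge1,\qquad0<|\tau_n|\le\rho. \tag{3.6}$$
Since $J^{-1}$ is $1/c$-Lipschitz and fixes $(\sigma_n,0)$, both $|t_n|$ and $|s_n-\sigma_n|$ are at most $|\tau_n|/c$. Hence $x_n\in D$. By (2.8), the ratio $\theta_n=ct_n/\tau_n$ lies in $[1-L\tau_n^2,1]$. In particular $|t_n|\ge|\tau_n|/2$. With $k_n=12-4/s_n$, the number $v_n=1-\theta_n(1-k_nt_n^2)$ therefore satisfies
$$\tau_n^2\le v_n\le K\tau_n^2\le1/4.$$
The scheme now reads
$$\sigma_{n+1}-1=(1-\gamma_n)(\sigma_n-1)+\lambda_nt_n^4/s_n^2, \tag{3.7}$$
$$\tau_{n+1}=-m_n\tau_n,\qquad m_n=1+\gamma_n+2\varepsilon_n-2(1+\varepsilon_n)v_n, \tag{3.8}$$
and $1/2\le m_n\le2+2\varepsilon_1$.

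Choose $N$ such that $\gamma_n+2\varepsilon_n\le\rho^2/2$ for $n\ge N$. Start from $\sigma_1=1$ and $\tau_1=\rho(2+2\varepsilon_1)^{-N}$. Then (3.6) holds for $n\le N$. It persists for $n\ge N$, because $m_n\le2$ for these $n$, and $m_n\le1$ if also $|\tau_n|\ge\rho/2$.

We next bound the oscillation from below. Choose $\kappa>0$ with $\kappa\varepsilon_1\le\tau_1^2$ and $4K(1+\varepsilon_1)\kappa\le1$. We show by induction that
$$\tau_n^2\ge\kappa\varepsilon_n\qquad(n\ge1). \tag{3.9}$$
If $K(1+\varepsilon_1)\tau_n^2\le\varepsilon_n$, then $m_n\ge1$ by (3.8), so $\tau_{n+1}^2\ge\kappa\varepsilon_n$. Otherwise $\tau_{n+1}^2\ge\tau_n^2/4\ge\kappa\varepsilon_n$. Since $\varepsilon_n\ge\varepsilon_{n+1}$, the induction is complete.

Suppose that $\{x_n\}$ is bounded. By (3.9), the last term in (3.7) is at least $\kappa'\delta_n^2$ for some $\kappa'>0$. Thus
$$\sigma_n-1\ge\kappa'S_n(\delta^2).$$
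It follows that $\{S_n(\delta^2)\}$ is bounded, and that $x_n\to u$ would force $S_n(\delta^2)\to0$. This proves both assertions. □

For $p>2$, the steps must be neither too long nor too short.

**Theorem 3.4.** *Let $E$ be an $L^p$ space with $p>2$, and put $r=p/(p-2)$.*

(i) *Suppose that $\{\lambda_n^r\}$ is negligible. If $\gamma_n/\lambda_n^2\to0$, then $\{\lambda_n\}$ is admissible. If only $\gamma_n/\lambda_n\to0$, then $x_n\to\Pi_Fu$ for every problem in which $A$ is a subdifferential.*

(ii) *If $\{\lambda_n\}$ is nonincreasing and $\{\lambda_n^r\}$ is not negligible, then $x_n\not\to\Pi_Fu$ for some problem with $C=E$ and $A=0$. If, in addition, $\{S_n(\lambda^r)\}$ is unbounded, then $\{x_n\}$ can be made unbounded.*

(iii) *If $\{S_n(\lambda^2)\}$ is bounded, then $x_n\not\to\Pi_Fu$ for some problem in which $B=0$, $A$ is bounded and linear, and $C$ is a line.*

*Proof.* (i) The dual $L^q$ is 2-uniformly convex. Apply Lemma 3.1 (ii) and cases (b) and (c) of Theorem 3.1, with $\delta_n=\lambda_n/(2\alpha)$.

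(ii) We work in $\ell_3^p$ with $\alpha=1$. Write $x=(s,t)\in\mathbb R\times\mathbb R^2$. Let $|\cdot|$ be the Euclidean norm and $t^\perp$ the rotation of $t$ through $\pi/2$. Put $u=(1,0)$, $\varepsilon=1/54$ and
$$Bx=\varepsilon(B_1x+B_2x),\qquad B_1x=\frac{x}{\max\{1,|x|\}}-u,\qquad B_2x=(0,t+4t^\perp).$$
The map $B_1+u$ is the Euclidean projection onto the unit ball, so $B_1$ is 1-inverse-strongly-monotone for $|\cdot|$. The corresponding constant of $B_2$ is $1/17$. Since
$$\|\xi+\eta\|_q^2\le3|\xi+\eta|^2\le54\bigl(|\xi|^2+|\eta|^2/17\bigr),$$
the operator $B$ is 1-inverse-strongly-monotone on $\ell_3^p$. Also $Bu=0$.

Write $x_n=(s_n,t_n)$ and $Jx_n=(\sigma_n,\tau_n)$, and put $h_n=(\varepsilon\lambda_n)^{1/(2-q)}$. Start from $\sigma_1=1$ and $|\tau_1|=h_1$. We show by induction that
$$\sigma_n\ge1,\qquad|\tau_n|\ge h_n. \tag{3.10}$$
Recall that $(J^{-1}\xi)_i=\|\xi\|_q^{2-q}|\xi_i|^{q-1}\operatorname{sgn}\xi_i$, where $1<q<2$. Thus (3.10) implies $s_n\ge1$ and $|t_n|\ge|\tau_n|^{q-1}$. The scheme reads
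$$\sigma_{n+1}-1=(1-\gamma_n)(\sigma_n-1)+\varepsilon\lambda_n\Bigl(1-\frac{s_n}{|x_n|}\Bigr), \tag{3.11}$$
$$\tau_{n+1}=(1-\gamma_n)\tau_n-\varepsilon\lambda_nw_n,\qquad w_n=\Bigl(1+\frac1{|x_n|}\Bigr)t_n+4t_n^\perp.$$
In particular, $\sigma_{n+1}\ge1$.

The coordinates of $t_n$ and $\tau_n$ have the same signs, and their absolute values are ordered in the same way. The angle between these vectors is therefore at most $\pi/4$. The angle from $t_n$ to $w_n$ lies in $[\arctan2,\pi/2]$. Hence the angle from $\tau_n$ to $w_n$ lies in $[\arctan\frac13,3\pi/4]$, and its sine exceeds $1/4$. Taking the component orthogonal to $\tau_n$ and using $|w_n|\ge4|t_n|$, we get
$$|\tau_{n+1}|\ge\varepsilon\lambda_n|t_n|\ge\varepsilon\lambda_nh_n^{q-1}=h_n\ge h_{n+1}.$$
This proves (3.10), and also $|t_n|\ge h_n^{q-1}=(\varepsilon\lambda_n)^{1/(p-2)}$.

Since $1-s_n/|x_n|\ge|t_n|^2/(2|x_n|^2)$, the last term in (3.11) is at least $(\varepsilon\lambda_n)^r/(2|x_n|^2)$. If $\{x_n\}$ is bounded, then $\sigma_n-1\ge\kappa S_n(\lambda^r)$ for some $\kappa>0$. Both assertions follow as in Theorem 3.3.

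(iii) Identify $X_p$ with the range of a norm-one projection $P$ on $E$. Put
$$A_0(s,t)=(t,-s),\qquad A=P^*A_0P,\qquad B=0,\qquad C=\{(s,0):s\in\mathbb R\}.$$
The operator $A$ is bounded, linear and skew, hence maximal monotone. Moreover $F=\{0\}$. Take $u=x_1=(1,0)$. Since $J=P^*J_{X_p}$ on $X_p$, the whole iteration takes place in $X_p$.

For $\lambda>0$, let $y=(s,t)$ solve $Jy+\lambda A_0y=(1,0)$. Then
$$Jy=(1-\lambda t,\lambda s),\qquad\Pi_Cy=(1-\lambda t,0).$$
Pairing the equation with $y$ gives $\|y\|^2=s\le\|y\|$, so $|s|,|t|\le1$. If $\lambda\le1/3$, then (2.8) applies and gives $|t|\le(1+L/4)\lambda/(p-1)$. If $\lambda>1/3$, then $|t|\le3\lambda$. Thus $e(\lambda)=\lambda t$ satisfies $|e(\lambda)|\le L'\lambda^2$ for all $\lambda>0$, with a constant $L'$.

Write $x_n=(\sigma_n,0)$ and $\xi_n=\gamma_n+(1-\gamma_n)\sigma_n$. By homogeneity, $\sigma_{n+1}=(1-e(\lambda_n))\xi_n$. Therefore
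$$|1-\sigma_{n+1}|\le(1-\gamma_n)|1-\sigma_n|+L'\lambda_n^2|\xi_n|.$$
If $x_n\to0$, then $\xi_n\to0$. Since $\{S_n(\lambda^2)\}$ is bounded, the last term is then negligible. By (2.4), $\sigma_n\to1$, a contradiction. □

## 4. Deduced results

We first describe the admissible constant steps.

**Theorem 4.1.** *Let $E$ be strictly convex and uniformly smooth, and let $\Lambda$ be the set of admissible constant step sizes.*

(i) *The set $\Lambda$ is nonempty if and only if $E$ is 2-uniformly convex. In that case, $(0,2\alpha c_E)\subset\Lambda\subset(0,2\alpha c_E]$.*

(ii) *Let $c_E>0$. The endpoint $2\alpha c_E$ belongs to $\Lambda$ if $E$ has property* (S), *and does not belong to $\Lambda$ if the infimum (2.2) is attained. In finite dimensions these two cases are exhaustive.*

*In particular, $\Lambda=(0,2\alpha)$ in a Hilbert space, while $\Lambda=(0,2\alpha(p-1)]$ in an $L^p$ space with $1<p<2$.*

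*Proof.* Steps below $2\alpha c_E$ are admissible by Theorem 2.1. Theorem 3.2, with $\ell=\lambda/(2\alpha)$, excludes every larger step $\lambda$. It also excludes the endpoint when (2.2) is attained. Under (S), apply Theorem 3.1 (a) with $\delta_n=0$. The remaining statements follow from Lemmas 2.1 and 3.1. □

**Remark 4.1.** The exclusion of $2\alpha$ in Hilbert spaces does not conflict with [14], where the anchor is placed differently. For $E=C=\mathbb R$, $A=0$, $Bx=x/\alpha$, $u=0$ and $\lambda_n=2\alpha$, scheme (1.1) becomes $x_{n+1}=-(1+\gamma_n)x_n$. In $L^p$ with $1<p<2$, the fourth-order term in (3.1) absorbs this instability.

The two restrictions in Theorem 3.4 become incompatible exactly at $p=4$.

**Theorem 4.2.** *Let $E$ be an $L^p$ space, and let $\{\gamma_n\}$ satisfy (1.2).*

(i) *If $2<p<4$, then $\lambda_n=\gamma_n^\theta$ is admissible whenever $1-2/p<\theta<1/2$.*

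(ii) *If $p\ge4$, then no nonincreasing sequence of step sizes is admissible.*

*Consequently, for nonincreasing $\{\gamma_n\}$, an admissible nonincreasing sequence exists if and only if $p<4$. For the parameters (1.3), admissibility is as stated in the table of Section 1.*

*Proof.* Let $r=p/(p-2)$. In (i), $\lambda_n^r=o(\gamma_n)$ and $\gamma_n=o(\lambda_n^2)$, so Theorem 3.4 (i) applies.

In (ii), suppose that a nonincreasing sequence is admissible. By Theorem 3.4 (ii), $\{\lambda_n^r\}$ is negligible. Since $r\le2$, we have $\lambda_n^2\le\lambda_1^{2-r}\lambda_n^r$. Thus $\{S_n(\lambda^2)\}$ is bounded, contrary to Theorem 3.4 (iii). For $p\le2$, admissible constant steps exist by Theorem 2.1.

Finally, let $\gamma_n=n^{-a}$. The sequence $\{n^{-e}\}$ is $o(\gamma_n)$ if $e>a$, and is at least $\gamma_n$ otherwise. Hence it is negligible exactly when $e>a$. The first row of the table now follows from Theorem 3.3, and the second from Theorem 3.2. For $p>2$, we have $\gamma_n/\lambda_n^2\to0$ if $b<a/2$, and $S_n(\lambda^2)\le\ell^2$ if $b\ge a/2$. Theorem 3.4 gives the last two rows. □

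The obstruction at $p=4$ does not arise for variational inequalities. Let
$$VI(C,B)=\{z\in C:\langle x-z,Bz\rangle\ge0\text{ for all }x\in C\}.$$
The following result extends [11, Theorem 4.1], with different step sizes, to spaces that are not 2-uniformly convex.

**Theorem 4.3.** *Let $E$ be uniformly convex and uniformly smooth. There is a sequence $\{\lambda_n\}$, depending only on $E$, $\alpha$ and $\{\gamma_n\}$, with the following property. For every nonempty closed convex $C$, every $\alpha$-inverse-strongly-monotone $B:C\to E^*$ with $VI(C,B)\ne\emptyset$, and all $u\in E$ and $x_1\in C$, the sequence*
$$x_{n+1}=\Pi_CJ^{-1}\bigl(\gamma_nJu+(1-\gamma_n)Jx_n-\lambda_nBx_n\bigr)$$
*converges strongly to $\Pi_{VI(C,B)}u$.*

*In an $L^p$ space with $p>2$, the parameters (1.3) with $b<a$ have this property if and only if $b>(1-2/p)a$.*

*Proof.* Let $A$ be the subdifferential of the indicator function of $C$. Its resolvent is $\Pi_C$, and $F=VI(C,B)$. If $c_E>0$, use Theorem 2.1.

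If $c_E=0$, then Lemma 2.1 gives $\omega_E(2k\gamma_n)/\gamma_n\to0$ for each fixed $k$. We can therefore choose positive numbers $k_n\to\infty$ so slowly that $\delta_n=k_n\gamma_n$ is bounded and $\omega_E(2\delta_n)=o(\gamma_n)$. Theorem 3.1 (c) applies with $\lambda_n=2\alpha\delta_n$. The last statement follows from Theorem 3.4 (i) and (ii). □

**Remark 4.2.** Two questions are not settled here. We do not know whether some non-monotone sequence of step sizes is admissible in $L^p$ for $p\ge4$. Also, Theorem 4.1 leaves the endpoint undecided in infinite-dimensional spaces where (S) fails and the infimum (2.2) is not attained.
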